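# Cross-Scaled PCA: Estimating Sparse Weak Factors from Logarithmically Many Periods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that about $N^\nu$ of $N$ predictors, observed for $T$ periods, load on a known number of equally strong factors. Scaled PCA estimates these factors with an error of order $N^{-\nu/2}+T^{-1}+N^{1-\nu}/T^2$. This paper introduces cross-scaled PCA, which learns the scaling and extracts the factors from different periods. With independent, possibly heteroskedastic errors and fourth-moment conditions, its error is $O_p(N^{-\nu/2}+N^{1/2-\nu}e^{-cT})$. In the worst case, no estimator improves on this bound except through the constant $c$. We then consider Gaussian errors with unknown predictor-specific variances, when enough predictors come close to the largest signal-to-noise ratio. For $T$ proportional to $\log N$, we find the exact minimax exponent of the error and approach it arbitrarily closely in polynomial time. This gives the critical value of $T/\log N$ for consistency in that model.

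JEL codes: C23, C38, C55

Keywords: PCA, Weak Factors, Minimax Rate, Phase Transition, Sample Splitting

## 1 Introduction

Forecasters often compress a large panel of predictors by principal component analysis (PCA). This works well when most predictors load on the factors. It is less reliable when only about $N^\nu$ of the $N$ predictors do, because the others add noise and no signal. Huang, Jiang, Li, Tong, and Zhou (2022), hereafter HJLTZ, address this problem with scaled PCA (sPCA), in which each predictor is first multiplied by its slope for the target. Their Proposition 1 states that, with $T$ periods and $N^{1-\nu}/T^2\to0$, the error of the sPCA factors is of order

$$N^{-\nu/2}+T^{-1}+N^{1-\nu}/T^2. \tag{1}$$

The first term would be present even with known loadings. We ask how much of the rest is unavoidable.

Our answer uses an estimator that we call cross-scaled PCA (csPCA). It learns a scaling matrix from one set of periods and applies it to the others. The roles of the periods are then exchanged, and the resulting factor estimates are joined by regression. The target is not used.

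There are three main results.

1. With independent errors and fourth-moment conditions, the csPCA replaces (1) by
$$N^{-\nu/2}+N^{1/2-\nu}e^{-cT}. \tag{2}$$
A large enough multiple of $\log N$ periods therefore gives the known-loadings rate, for every $\nu>0$.
2. A worst-case lower bound of the same form, capped at a constant, holds for all estimators, including those that use the target.
3. With Gaussian errors and a condition on the largest signal-to-noise ratio, we determine the exact minimax exponent when $T/\log N\to\gamma$. For $\nu<1/2$, consistency throughout this model is possible above an explicit value of $\gamma$ and impossible below it.

Several papers treat weak factors after HJLTZ. Bai and Ng (2023) and Choi and Yuan (2024) study the PCA, and Gao and Tsay (2023) add lags to the sPCA. The closest results build on the screening idea of Bair, Hastie, Paul, and Tibshirani (2006) and Bai and Ng (2008). Giglio, Xiu, and Zhang (2023) obtain an error of order $n^{-1/2}+T^{-1}$ from $n$ retained predictors, and Hounyo and Li (2026) combine screening with scaling. Both analyses require $T/\log N\to\infty$ and logarithmic bounds on the largest error. Our first result removes these two requirements and the $T^{-1}$ term. Those papers allow factors of unequal strength and some dependence, which we do not.

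On the side of statistical limits, Jin, Ke, and Wang (2017) find phase transitions for a single binary factor, with known noise variance and $T$ a power of $N$. Our threshold has the form of a detection boundary for sparse mixtures (Ingster, 1997; Donoho and Jin, 2004). Cai and Wu (2014) and Kotekal (2021) derive such boundaries from Hellinger distances and large deviations, and we use the same tools. Our contribution is the rate at which an unknown factor space can be estimated above the boundary, together with an estimator that attains its exponent.

Section 2 presents the method and the results, and Section 3 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 csPCA Method

For $i=1,\dots,N$ and $t=1,\dots,T$, the model is

$$X_{it}=\mu_i+\lambda_i'f_t+e_{it},\qquad y_{t+h}=\beta_0+\beta'f_t+\epsilon_{t+h}. \tag{3}$$

The number of factors $r$ is fixed and known. Some entries of $\beta$ may be zero, so irrelevant factors are allowed.

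Let $X$, $F$, and $\Lambda$ be the $T\times N$, $T\times r$, and $N\times r$ matrices of predictors, factors, and loadings. A set in a subscript selects rows, and a dot denotes demeaning over the selected periods. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $\mathrm{eig}_j$ for the $j$-th largest eigenvalue, and $P_A$ for the projection onto the span of $A$.

For matrices of rank $r$, put $d(A,B)=\|P_A-P_B\|/\sqrt2$. The error of an estimator is

$$\mathrm{Err}(\widehat F)=d(\widehat F,\dot F)\le\sqrt r .$$

When $\widehat F'\widehat F=TI_r$, this equals $\min_R T^{-1/2}\|\widehat F-\dot FR'\|$, which is the criterion of HJLTZ at the best rotation.

Fix an integer $L\ge2$. Divide the periods into consecutive blocks $B_0,\dots,B_L$ whose lengths differ by at most one. For $k=1,\dots,L$, let $H_k=B_0\cup B_k$, and let $A_k$ contain the remaining periods. The csPCA has three steps.

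1. Compute a symmetric $N\times N$ scaling matrix $K$ from the periods in $A_k$.
2. Write $H=H_k$ and $n=|H|$. Let the columns of $Q$ be an orthonormal basis of the vectors in $\mathbb R^n$ that sum to zero, and form
$$M(K)=Q'X_HKX_H'Q.$$
Let $\widehat F_k$ be $\sqrt n\,Q$ times the eigenvectors for the $r$ largest eigenvalues of $M(K)$.
3. On $B_0\cup B_1$, keep $\widehat F_1$. For $k\ge2$, regress $\widehat F_1$ on a constant and $\widehat F_k$ over $B_0$, and apply the fitted equation to the rows of $\widehat F_k$ in $B_k$. Stack the blocks, demean, and normalize to $\widehat F'\widehat F=TI_r$.

Ties and degenerate cases are resolved arbitrarily. We use two choices of $K$. In both, $A=A_k$ and $m=|A|$.

**Pairwise scaling.** Take $L=2$ and $\tau\in(0,1)$. Let $\psi(w)=\max\{-1/\tau,\min(w,1/\tau)\}$, and set

$$\widehat c_{ij}=\frac1{m(m-1)}\sum_{s<t;\ s,t\in A}\psi(X_{it}-X_{is})\,\psi(X_{jt}-X_{js}),\qquad K_{ij}=\widehat c_{ij}\,1\{i\ne j,\ |\widehat c_{ij}|>\tau\}.$$

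Call the resulting estimator $\widehat F^{\rm pair}$. Its cost is polynomial in $N$ and $T$.

**Scan scaling.** Consider all $r$-dimensional spaces $W$ spanned by demeaned versions of $r$ vectors from $\{w\in\mathbb Z^m:\|w\|\le L\sqrt m\}$. For each such $W$ and each $x\in\{1/L,\dots,(L-1)/L\}$, form the candidate set

$$S(W,x)=\{i:\|P_W\dot X_{A,i}\|\ge x\|\dot X_{A,i}\|\},$$

where $X_{A,i}$ is column $i$ of $X_A$. Let $K_S$ be the diagonal matrix of indicators of $S$. Use the $K_S$ whose nonempty candidate set maximizes

$$\frac{\mathrm{eig}_r\,M(K_S)-\mathrm{eig}_{r+1}\,M(K_S)}{\sqrt{|S|}}. \tag{4}$$

Thus $A_k$ supplies the candidates and $H_k$ chooses among them. Call the resulting estimator $\widehat F^{\rm scan}$. Its only inputs besides the data are $r$ and $L$.

The ingredients have precedents. Fan and Liao (2022) estimate factors with weights that are independent of the errors. Covariance thresholding appears in Bickel and Levina (2008) and Deshpande and Montanari (2016). Truncation with pairwise differences appears in Ke et al. (2019), and diagonal deletion in Cai et al. (2021). Papailiopoulos, Dimakis, and Korokythakis (2013) generate candidate supports by scanning directions.

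### 2.2 Assumptions

Throughout, $N,T\to\infty$. The positive constants $c$ and $C$ may change from line to line, and "w.p.a.1" means with probability approaching one.

**Assumption 1:** $\sup_tE\|f_t\|^4\le C$. For each $\pi\in(0,1]$, $T^{-1}\sum_{t\le\pi T}f_t\xrightarrow{p}0$ and $T^{-1}\sum_{t\le\pi T}f_tf_t'\xrightarrow{p}\pi I_r$.

**Assumption 2:** The loadings vanish outside a nonrandom set $\mathcal I$ with $|\mathcal I|\asymp N^\nu$, where $\nu\in(0,1]$. Moreover, $\sup_iE\|\lambda_i\|^4\le C$, and $N^{-\nu}\Lambda'\Lambda$ converges in probability to a positive definite matrix.

**Assumption 3:** The $e_{it}$ are independent over $i$ and $t$, with $Ee_{it}=0$ and $Ee_{it}^4\le C$.

**Assumption 4:** The loadings, the factors, and the errors form three independent collections.

These assumptions follow HJLTZ, with the factors centered and normalized and with a nonrandom $\mathcal I$. If the sequence $\{f_t\}$ does not change with the sample size, the case $\pi=1$ of Assumption 1 implies the others. Assumption 3 is weaker than theirs: it asks for four moments instead of eight, and the error distribution may vary over both $i$ and $t$.

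The exact exponent needs a more specific model, indexed by a number $\theta>0$.

**Assumption 5:** $e_{it}\sim N(0,\sigma_i^2)$ with $C^{-1}\le\sigma_i\le C$. The loadings are nonrandom, and $\theta_i=\|\lambda_i\|^2/\sigma_i^2\le\theta$ for all $i$. For every $\theta'<\theta$,

$$\liminf\ N^{-\nu}\,\mathrm{eig}_r\Big(\sum_{i:\theta_i\ge\theta'}\lambda_i\lambda_i'\Big)>0.$$

Thus $\theta$ is the largest signal-to-noise ratio, and the predictors close to it span all the factors. The last condition follows from Assumption 2 when $\theta_i=\theta$ on $\mathcal I$.

### 2.3 Asymptotic Performance

#### 2.3.1 Sufficient Conditions

Define
$$\zeta=1+T^{-1}\sum_t\|f_t\|^4+N^{-\nu}\sum_i\|\lambda_i\|^4.$$
Assumptions 1 and 2 give $\zeta=O_p(1)$.

**Proposition 1.** *Suppose that Assumptions 1–4 hold, together with one of the following conditions:*

*(a) $\tau\to0$ and $\tau\ge T^{-1/7}$;*

*(b) $\zeta\le C$ w.p.a.1, and $\tau$ is a sufficiently small constant.*

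*Then*
$$\mathrm{Err}(\widehat F^{\rm pair})=O_p\big(N^{-\nu/2}+N^{1/2-\nu}e^{-\tau^6T/100}\big).$$

Three consequences are worth recording. First, if $T/\log N\to\infty$, the choice $\tau=(\log N/T)^{1/7}$ gives the rate $N^{-\nu/2}$. This covers every polynomial relation between $T$ and $N$, and so all four regions in Figure 1 of HJLTZ.

Second, under (b) the same rate holds as soon as $T\ge50(1-\nu)\tau^{-6}\log N$. The bound on $\zeta$ holds whenever the fourth moments obey a law of large numbers.

Third, for $\nu\ge1/2$ the estimator is consistent however slowly $T$ grows.

#### 2.3.2 Necessary Conditions

For $\alpha\in[1,2]$, let $u_\alpha>1$ be the positive root of

$$u(u-1)=\alpha\theta(u+\alpha-1), \tag{5}$$

and define

$$v_\alpha=\frac{u_\alpha+\alpha-1}{\alpha},\qquad \Psi(\alpha)=\frac{\alpha(\alpha-1)\theta}{2u_\alpha}+\frac12\log\frac{v_\alpha^{\alpha}}{u_\alpha}.$$

Equation (11) below shows that $e^{\Psi(\alpha)}=\int p^\alpha q^{1-\alpha}$, where $p$ and $q$ are the densities of $N(\sqrt\theta,1)$ and $N(0,v_\alpha)$. Hence $\Psi(1)=0$, and Jensen's inequality gives $\Psi(\alpha)>0$ for $\alpha>1$. The effective number of informative predictors turns out to be

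$$\mathcal N=\min_{1\le\alpha\le2}N^{1-\alpha(1-\nu)}e^{T\Psi(\alpha)}. \tag{6}$$

**Proposition 2.** *Fix $r$, $\nu$, and $\theta$, and let $N,T\to\infty$ at any relative rate. Let $y_{t+h}=f_{1t}+\epsilon_{t+h}$, with independent standard normal $\epsilon_{t+h}$ that are independent of the predictors. There is $c>0$ such that, for every sequence of estimators based on the predictors and the target, some sequence of models satisfying Assumptions 1–5, with $\zeta\le C$, has*

$$\liminf\ P\big\{\mathrm{Err}(\widehat F)\ge c\,(1+\mathcal N)^{-1/2}\big\}\ge1/8 .$$

Taking $\alpha=1$ and $\alpha=2$ in (6) shows that the worst-case error is at least of order

$$\min\big\{1,\ N^{-\nu/2}+N^{1/2-\nu}e^{-T\Psi(2)/2}\big\}.$$

Both terms of (2) are therefore necessary, apart from the constant in the exponential. Supervision by the noisy target does not remove either.

#### 2.3.3 The Exact Threshold

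The constant in the exponential affects the power of $N$ when $T$ is proportional to $\log N$. If $T/\log N\to\gamma$, then $\mathcal N=N^{\kappa+o(1)}$, where

$$\kappa=\min_{1\le\alpha\le2}\{1-\alpha(1-\nu)+\gamma\Psi(\alpha)\}.$$

The next result shows that the lower bound has the right exponent.

**Proposition 3.** *Suppose that Assumptions 1–5 hold, $T/\log N\to\gamma\in(0,\infty)$, and $\kappa>0$. For every $\varepsilon>0$ there is $L_0$, depending only on $(r,\nu,\theta,\gamma,\varepsilon)$, such that for each fixed $L\ge L_0$,*

$$\mathrm{Err}(\widehat F^{\rm scan})=O_p(N^{-\kappa/2+\varepsilon}).$$

*The cost of computing the estimator is polynomial in $N$.*

**Corollary 1.** *Consider the models satisfying Assumptions 1–5 with given $(r,\nu,\theta)$, and let $T/\log N\to\gamma\in(0,\infty)$.*

*1. If $\kappa>0$, the supremum of the exponents $b$ for which some estimator has error $O_p(N^{-b})$ in all these models is $\kappa/2$.*

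*2. For $\nu<1/2$, define*
$$\gamma^*=\max_{1<\alpha\le2}\frac{\alpha(1-\nu)-1}{\Psi(\alpha)}.$$
*An estimator that is consistent in all these models exists if $\gamma>\gamma^*$, and none exists if $\gamma<\gamma^*$.*

*3. The known-loadings value $\kappa=\nu$ holds if and only if $\gamma\ge2(1-\nu)/\log(1+\theta)$.*

For example, take $\nu=0.4$ and $\theta=1$, so that the factors explain half the variance of the best predictors. Consistency becomes possible at $T\approx0.43\log N$, and the known-loadings exponent is reached at $T\approx1.73\log N$. By comparison, (1) requires $T\gg N^{0.3}$ for consistency.

### 2.4 Forecasts and Comparison with the sPCA

The upper bounds carry over to forecasts. Fix $\pi\in(0,1]$. Regress $y_{t+h}$ on a constant and $\widehat f_t$ over $t\le\pi T$, and use the fitted equation to form $\widehat y_{t+h}$ for all $t\le T$. Let $\widetilde y_{t+h}$ be the same forecast computed from the true factors.

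**Corollary 2.** *Under Assumption 1, if $T^{-1}\sum_ty_{t+h}^2=O_p(1)$ and $\mathrm{Err}(\widehat F)\xrightarrow{p}0$, then*
$$T^{-1}\sum_{t\le T}(\widehat y_{t+h}-\widetilde y_{t+h})^2=O_p\big(\mathrm{Err}(\widehat F)^2\big).$$

HJLTZ conjecture that the sPCA remains better than the PCA when $N^{1-\nu}/T^2$ does not vanish, on the ground that it still estimates the factors more accurately. That ground can fail. As in their paper, the sPCA below uses standardized predictors and the PCA uses demeaned predictors.

**Proposition 4.** *Suppose that Assumptions 1–4 hold with $e_{it}\sim N(0,\sigma_i^2)$ and $\sigma_i>0$. Suppose that the target is independent of these errors, and that its sample $R^2$ on the true factors converges in probability to $R_y^2<1$. If $N^{1-\nu}/T^2\to\infty$, then*

$$\mathrm{Err}(\widehat F^{\rm sPCA})^2\ge1-R_y^2-o_p(1),\qquad \mathrm{Err}(\widehat F^{\rm PCA})=O_p(N^{1/2-\nu}).$$

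For $\nu>1/2$, the PCA is then consistent and the sPCA is not. The proof shows that the first sPCA factor reproduces the target, noise included, because the slopes and the factors come from the same periods.

Proposition 4 also shows that the inconsistency claim for the PCA in part 2(a) of their Proposition 1 needs a restriction. Both halves have antecedents. The PCA is known to benefit from homoskedasticity over time (Connor and Korajczyk, 1986; Bai, 2003), and Hounyo and Li (2026, Propositions 3 and 4) show that the sPCA can be inconsistent.

## 3 Conclusion

Under independent errors and fourth-moment conditions, the last two terms of the sPCA rate can be replaced by one term that decays exponentially in $T$. The resulting bound is optimal up to the constant in the exponential. In the Gaussian model of Assumption 5, the minimax exponent and the critical value of $T/\log N$ are explicit and can be approached in polynomial time.

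The results are theoretical. The numerical constants in Proposition 1 are conservative, and the polynomial that bounds the cost of the scan has a high degree. Dependent errors, factors of unequal strength, and the boundary case $\gamma=\gamma^*$ are not covered.

## References

Bai, J., 2003. Inferential theory for factor models of large dimensions. Econometrica 71, 135–171.

Bai, J., Ng, S., 2008. Forecasting economic time series using targeted predictors. Journal of Econometrics 146, 304–317.

Bai, J., Ng, S., 2023. Approximate factor models with weaker loadings. Journal of Econometrics 235, 1893–1916.

Bair, E., Hastie, T., Paul, D., Tibshirani, R., 2006. Prediction by supervised principal components. Journal of the American Statistical Association 101, 119–137.

Bickel, P. J., Levina, E., 2008. Covariance regularization by thresholding. Annals of Statistics 36, 2577–2604.

Cai, C., Li, G., Chi, Y., Poor, H. V., Chen, Y., 2021. Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. Annals of Statistics 49, 944–967.

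Cai, T. T., Wu, Y., 2014. Optimal detection of sparse mixtures against a given null distribution. IEEE Transactions on Information Theory 60, 2217–2232.

Choi, J., Yuan, M., 2024. High dimensional factor analysis with weak factors. arXiv:2402.05789.

Connor, G., Korajczyk, R. A., 1986. Performance measurement with the arbitrage pricing theory: A new framework for analysis. Journal of Financial Economics 15, 373–394.

Deshpande, Y., Montanari, A., 2016. Sparse PCA via covariance thresholding. Journal of Machine Learning Research 17.

Donoho, D., Jin, J., 2004. Higher criticism for detecting sparse heterogeneous mixtures. Annals of Statistics 32, 962–994.

Fan, J., Liao, Y., 2022. Learning latent factors from diversified projections and its applications to over-estimated and weak factors. Journal of the American Statistical Association 117, 909–924.

Gao, Z., Tsay, R. S., 2023. Supervised dynamic PCA: Linear dynamic forecasting with many predictors. arXiv:2307.07689.

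Giglio, S., Xiu, D., Zhang, D., 2023. Prediction when factors are weak. Working paper.

Hounyo, U., Li, Z., 2026. Supervised mixed-frequency learning for macro-financial forecasting when factors are weak. arXiv:2608.12589.

Huang, D., Jiang, F., Li, K., Tong, G., Zhou, G., 2022. Scaled PCA: A new approach to dimension reduction. Management Science 68, 1678–1695.

Ingster, Y. I., 1997. Some problems of hypothesis testing leading to infinitely divisible distributions. Mathematical Methods of Statistics 6, 47–69.

Jin, J., Ke, Z. T., Wang, W., 2017. Phase transitions for high dimensional clustering and related problems. Annals of Statistics 45, 2151–2189.

Ke, Y., Minsker, S., Ren, Z., Sun, Q., Zhou, W.-X., 2019. User-friendly covariance estimation for heavy-tailed distributions. Statistical Science 34, 454–471.

Kotekal, S., 2021. Statistical limits of sparse mixture detection. arXiv:2104.02507.

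Papailiopoulos, D., Dimakis, A., Korokythakis, S., 2013. Sparse PCA through low-rank approximations. International Conference on Machine Learning.

Yu, Y., Wang, T., Samworth, R. J., 2015. A useful variant of the Davis–Kahan theorem for statisticians. Biometrika 102, 315–323.

## Appendix: Proofs

We use Theorem 2 of Yu, Wang, and Samworth (2015). If $V$ and $\widehat V$ are leading $r$-dimensional eigenspaces of symmetric matrices $\Sigma$ and $\Sigma+\Delta$, and the denominator below is positive, then

$$d(\widehat V,V)\le\frac{2\|\Delta\|}{\mathrm{eig}_r\Sigma-\mathrm{eig}_{r+1}\Sigma}. \tag{7}$$

### A.1 Two Lemmas

**Lemma 1.** *Let Assumptions 1–4 hold, and let $H$ be one of the $H_k$ or the whole sample. Suppose that the errors in $H$ are independent of $(K,F,\Lambda)$, and that $\mathrm{eig}_r(\Lambda'K\Lambda)>0$ w.p.a.1. Suppose also that either $K$ has zero diagonal or $Ee_{it}^2$ does not depend on $t$. Then the estimator $\widehat F_H$ of step 2 satisfies*

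$$d(\widehat F_H,\dot F_H)=O_p\Big(\frac{\|K\Lambda\|+\|K\|}{\mathrm{eig}_r(\Lambda'K\Lambda)}\Big).$$

*Proof.* Let $\widetilde F=Q'F_H$, and let $e_H$ be the $n\times N$ error matrix. In either case, $\bar s=\sum_iK_{ii}Ee_{it}^2$ does not depend on $t$. Since $Q'$ removes the means,

$$M(K)=\widetilde F\Lambda'K\Lambda\widetilde F'+\bar sI+\Delta, \tag{8}$$

where
$$\|\Delta\|\le2\|\widetilde F\|_2\|e_HK\Lambda\|+\|e_HKe_H'-\bar sI\|.$$

Condition on $(K,F,\Lambda)$. Independence gives $E\|e_HK\Lambda\|^2\le Cn\|K\Lambda\|^2$. The $(s,t)$ entry of $e_HKe_H'$ is $\sum_{i,j}K_{ij}e_{is}e_{jt}$. It has mean $\bar s\,1\{s=t\}$ and, by Assumption 3, variance at most $C\|K\|^2$.

Assumption 1 gives $\widetilde F'\widetilde F/n\xrightarrow{p}I_r$. Hence $\|\Delta\|=O_p(n\|K\Lambda\|+n\|K\|)$. The $r$-th eigenvalue gap of the sum of the first two terms in (8) is at least $(n/2)\,\mathrm{eig}_r(\Lambda'K\Lambda)$ w.p.a.1. Now apply (7). ∎

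**Lemma 2.** *Let $\bar d=\max_kd(\widehat F_k,\dot F_{H_k})$. Under Assumption 1 and for fixed $L$, the estimator of step 3 satisfies $\mathrm{Err}(\widehat F)\le C\bar d$ w.p.a.1.*

*Proof.* Since $\mathrm{Err}\le\sqrt r$, we may assume that $\bar d$ is below a small constant. Write $\widehat F_k=\dot F_{H_k}R_k+U_k$ with $\dot F_{H_k}'U_k=0$, so that $\|U_k\|\le\sqrt T\bar d$. The normalization of $\widehat F_k$ and Assumption 1 imply that $R_k$ and $R_k^{-1}$ are bounded w.p.a.1. With $G=(\mathbf 1,F)$, it follows that

$$(\mathbf 1,\widehat F_k)=G_{H_k}D_k+(0,U_k),$$

where $D_k$ and $D_k^{-1}$ are bounded.

We have $G_{B_0}'G_{B_0}/|B_0|\xrightarrow{p}I_{r+1}$. On $B_0$, the regressors $(\mathbf 1,\widehat F_k)$ thus have smallest singular value at least $c\sqrt T$, and

$$(\mathbf 1,\widehat F_1)=(\mathbf 1,\widehat F_k)D_k^{-1}D_1+O(\sqrt T\bar d)$$

in Frobenius norm. The least squares coefficient is therefore $D_k^{-1}D_1+O(\bar d)$.

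Consequently the stacked matrix, with a column of ones added, equals $GD_1+O(\sqrt T\bar d)$. After demeaning, its factor columns equal $\dot FR_1+O(\sqrt T\bar d)$. The smallest singular value of $\dot FR_1$ is at least $c\sqrt T$, which gives the claim. ∎

### A.2 Proof of Proposition 1

Fix $k$. All expectations in this proof are conditional on $(F,\Lambda)$.

Changing the errors of one period changes $\widehat c_{ij}$ by at most $2/(m\tau^2)$. McDiarmid's inequality gives, for $z>0$,

$$P(|\widehat c_{ij}-E\widehat c_{ij}|\ge z)\le2\exp(-m\tau^4z^2/2). \tag{9}$$

In particular, $\mathrm{var}(\widehat c_{ij})\le4/(m\tau^4)\to0$.

*Step 1: pairs that contain an uninformative predictor.* Let $i\notin\mathcal I$ and $j\ne i$. Since $|\psi(w)-w|\le\tau^3w^4$, we have $|E\psi(e_{it}-e_{is})|\le C\tau^3$. The two predictors are conditionally independent and $|\psi|\le1/\tau$. Hence $|E\widehat c_{ij}|\le C\tau^2\le\tau/2$ for small $\tau$.

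Apply (9) with $z=\tau/2$, and use $|K_{ij}|\le\tau^{-2}/2$. This yields

$$EK_{ij}^2\le\tau^{-4}e^{-m\tau^6/8}\le Cp_T,\qquad p_T=e^{-T\tau^6/25}. \tag{10}$$

The second inequality holds because $m\ge T/3-1$ and $1/\tau\le T\tau^6$.

*Step 2: pairs of informative predictors.* For $i\in\mathcal I$, write
$$E\psi(X_{it}-X_{is})=\lambda_i'(f_t-f_s)+b_{i,st}.$$
Since $|\psi(w)-w|\le\tau w^2$,
$$|b_{i,st}|\le\tau\big(\|\lambda_i\|^2\|f_t-f_s\|^2+C\big).$$

Define matrices $U$ and $D$ with rows indexed by the pairs $s<t$ in $A$ and columns indexed by $\mathcal I$. Their entries are $\lambda_i'(f_t-f_s)$ and $b_{i,st}$, respectively, divided by $\sqrt{m(m-1)}$. Then $U'U=\Lambda_{\mathcal I}\widehat\Sigma\Lambda_{\mathcal I}'$, where $\widehat\Sigma\xrightarrow{p}I_r$ is the sample covariance of the factors on $A$. W.p.a.1,

$$\|U\|^2\le CN^\nu,\qquad\|D\|^2\le C\zeta^2\tau^2N^\nu,\qquad\|\mathrm{diag}(U'U)\|^2\le C\zeta N^\nu.$$

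For distinct $i,j\in\mathcal I$, $E\widehat c_{ij}$ is the $(i,j)$ entry of $(U+D)'(U+D)$. Thresholding moves each entry by at most $\tau$. By (9), the sampling errors of these entries have total Frobenius norm $o_p(N^\nu)$. Thus the $\mathcal I\times\mathcal I$ block of $K$ satisfies

$$\|K_{\mathcal{II}}-U'U\|\le\{C\zeta\tau+C\zeta^2\tau^2+o_p(1)\}N^\nu.$$

Under (a), $\zeta\tau\xrightarrow{p}0$. Under (b), $\zeta\tau$ is below any prescribed constant w.p.a.1 once $\tau$ is small enough. Since

$$\Lambda'K\Lambda=\Lambda'\Lambda\,\widehat\Sigma\,\Lambda'\Lambda+\Lambda_{\mathcal I}'(K_{\mathcal{II}}-U'U)\Lambda_{\mathcal I},$$

we obtain $\mathrm{eig}_r(\Lambda'K\Lambda)\ge cN^{2\nu}$ and $\|K_{\mathcal{II}}\|\le CN^\nu$ w.p.a.1.

*Step 3: conclusion.* Only the columns of $K$ in $\mathcal I$ enter $K\Lambda$. By (10) and Step 2,

$$\|K\Lambda\|^2=O_p\big(N^\nu(N^{2\nu}+N^{1+\nu}p_T)\big),\qquad\|K\|^2=O_p(N^{2\nu}+N^2p_T).$$

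Put $z_T=N^{1/2-\nu}p_T^{1/4}$. Lemmas 1 and 2 give
$$\mathrm{Err}(\widehat F^{\rm pair})=O_p(N^{-\nu/2}+z_T+z_T^2).$$
The error is bounded and $\min(1,z_T^2)\le z_T$, so the last term can be dropped. ∎

### A.3 Proof of Proposition 2

Let $\alpha$ attain the minimum in (6). Write $u=u_\alpha$, $v=v_\alpha$, $s^2=v/u$, and $a=\alpha s^2\sqrt\theta$. These quantities are bounded uniformly in $\alpha$, and $v\ge1$.

Let $p_g$ and $q$ be the densities of $N(\sqrt\theta g,I_T)$ and $N(0,vI_T)$. Completing the square gives

$$p_g^\alpha q^{1-\alpha}=\exp\Big\{\frac{\alpha(\alpha-1)\theta\|g\|^2}{2u}+\frac T2\log\frac{v^\alpha}{u}\Big\}\,\varphi_g, \tag{11}$$

where $\varphi_g$ is the density of $N(ag,s^2I_T)$. If $\|g\|^2\le T$, the exponential factor is at most $e^{T\Psi(\alpha)}$.

*Step 1: the factors.* Choose orthogonal vectors $w_0,\dots,w_r\in\{-1,1\}^{2^{r+1}}$ that each sum to zero. The coordinate functions on $\{-1,1\}^{r+1}$ will do. Divide time into cells of length $2^{r+1}$, and set $f_t=0$ in the leftover periods.

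Let $\delta\in(0,1/2]$, and attach a sign $\omega_k$ to each cell. In cell $k$, the first factor is $\sqrt{1-\delta^2}\,w_1+\delta\omega_kw_0$, and factor $j\ge2$ is $w_j$. Call this factor matrix $F_\omega$ and its first column $g$. Every such sequence has $\dot F_\omega=F_\omega$ and satisfies Assumption 1.

If $\omega$ and $\omega'$ differ in a fraction $b$ of the cells, then

$$d(F_\omega,F_{\omega'})^2=1-(1-2\delta^2b)^2\ge2\delta^2b. \tag{12}$$

*Step 2: the prior.* Draw $\omega$ uniformly, and set $\mu_i=0$ and $\rho=N^{\nu-1}/2$. Assign a type to each predictor independently.

- For each $j\le r$, with probability $\rho/r$, let $\lambda_i$ be $\sqrt\theta$ times the $j$-th unit vector and let $\sigma_i=1$.
- With probability $1-\rho$, let $\lambda_i=0$ and $\sigma_i^2=v$.

Given $\omega$, the predictors are independent with a common mixture density $\bar p$, and

$$\bar p\ge\max\{q/2,\ \rho p_g/r\}\ge(q/2)^{\alpha-1}(\rho p_g/r)^{2-\alpha}.$$

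*Step 3: the information about one sign.* Let $\omega_k$ vary over $[-1,1]$, with the other signs fixed. Along this path, $\|g\|^2\le T$. Let $\bar w\in\mathbb R^T$ equal $w_0$ on cell $k$ and zero elsewhere. Then

$$\partial\bar p(x)/\partial\omega_k=(\rho/r)\sqrt\theta\,\delta\,\bar w'(x-\sqrt\theta g)\,p_g(x).$$

By Step 2 and (11), the Fisher information satisfies

$$\int\frac{(\partial\bar p/\partial\omega_k)^2}{\bar p}\le C\delta^2\rho^\alpha e^{T\Psi(\alpha)}\int\{\bar w'(x-\sqrt\theta g)\}^2\varphi_g(x)\,dx\le C\delta^2\mathcal N/N.$$

The last integral is bounded because it equals $s^2\|\bar w\|^2+(a-\sqrt\theta)^2(\bar w'g)^2$.

Write $\mathsf H^2(p_1,p_2)=\int(\sqrt{p_1}-\sqrt{p_2})^2$. By Cauchy–Schwarz, $\mathsf H^2$ between the endpoints of the path is at most half the integral of the Fisher information along it. The target contributes at most $2^{r+1}\delta^2$.

Squared Hellinger distance is subadditive over independent components. The two laws of the complete data therefore satisfy
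$$\mathsf H^2\le C\delta^2(1+\mathcal N).$$
Take $\delta=c(1+\mathcal N)^{-1/2}$ with $c$ small. The total variation distance, which is at most $\mathsf H$, is then at most $1/2$.

*Step 4: Assouad's argument.* Given $\widehat F$, let $\widehat\omega$ minimize $d(\widehat F,F_{\omega'})$ over $\omega'$. By Step 3, each coordinate of $\widehat\omega$ is wrong with probability at least $1/4$. The fraction of wrong coordinates is thus at least $1/8$ with probability at least $1/8$. On that event, (12) and the triangle inequality give

$$2\,\mathrm{Err}(\widehat F)\ge d(F_{\widehat\omega},F_\omega)\ge\delta/2.$$

By Chebyshev's inequality, w.p.a.1 each of the $r$ informative types occurs within $N^{2\nu/3}$ of $N^\nu/(2r)$ times. Some fixed $\omega$ and some fixed assignment of types with this property must therefore have
$$P\{\mathrm{Err}(\widehat F)\ge\delta/4\}\ge1/8-o(1).$$
These configurations satisfy Assumptions 1–5, with $N^{-\nu}\Lambda'\Lambda\to\theta I_r/(2r)$ and $\zeta\le C$. ∎

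### A.4 Proof of Proposition 3

For $\vartheta\ge0$ and $x\in(0,1)$, define

$$\Gamma_\vartheta(a,s)=\tfrac12(a-\sqrt\vartheta)^2+\tfrac12(s^2-1)-\log s,$$

$$J(\vartheta,x)=\min\big\{\Gamma_\vartheta(a,s):s>0,\ a\ge sx/\sqrt{1-x^2}\big\}.$$

**Lemma 3.** *Let $Z$ be normal in $\mathbb R^{m-1}$ with identity covariance. Suppose that its mean has squared length $m\vartheta$ and lies in an $r$-dimensional space $V$. Put $p_m(\vartheta,x)=P(\|P_VZ\|\ge x\|Z\|)$.*

*(i) The probability $p_m$ is nondecreasing in $\vartheta$, the function $J$ is continuous, and $m^{-1}\log p_m(\vartheta,x)\to-J(\vartheta,x)$.*

*(ii) For $\alpha\in[1,2]$ and $x_\alpha=\sqrt{1-1/u_\alpha}$,*
$$(\alpha-1)J(0,x_\alpha)-\alpha J(\theta,x_\alpha)=\Psi(\alpha).$$

*Proof.* (i) The variables $\|P_VZ\|^2$ and $\|(I-P_V)Z\|^2$ are independent. The first is noncentral $\chi^2_r$ and is stochastically increasing in $\vartheta$. The second is $\chi^2_{m-1-r}$. This gives monotonicity.

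By the Gaussian density and Cramér's theorem, the pair $m^{-1/2}(\|P_VZ\|,\|(I-P_V)Z\|)$ obeys a large deviation principle with rate $\Gamma_\vartheta$ on $\{a\ge0,\ s>0\}$. The event in question is the cone in the definition of $J$. The infimum of $\Gamma_\vartheta$ is the same on this cone and on its interior, so the limit follows.

For continuity, substitute $a=b+sx/\sqrt{1-x^2}$ with $b\ge0$. The domain is then fixed. The objective is jointly continuous, and it is coercive locally uniformly in $(\vartheta,x)$.

(ii) Direct minimization gives $J(0,x)=-\frac12\log(1-x^2)$, so $J(0,x_\alpha)=\frac12\log u_\alpha$.

For the given $\alpha$, define $u,v,s,a$ as in Section A.3. Equation (5) reads $u(u-1)=\alpha^2\theta v$, and it implies

$$a^2/s^2=u-1,\qquad a-\sqrt\theta=(\alpha-1)\sqrt\theta/u,\qquad1-s^2=a(a-\sqrt\theta).$$

The first identity places $(a,s)$ on the boundary of the cone for $x_\alpha$. By the other two, the gradient of $\Gamma_\theta$ there is $(a-\sqrt\theta)(1,-a/s)$, a nonnegative multiple of the inward normal. Since $\Gamma_\theta$ is convex, $(a,s)$ is the minimizer. Substitution gives

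$$J(\theta,x_\alpha)=-\frac{(\alpha-1)\theta}{2u}+\frac12\log\frac uv,$$

and (ii) follows. ∎

We now prove the proposition. We may assume that $\varepsilon<\kappa/2$. Put $\varepsilon'=\varepsilon/3$, and fix $k$.

*Step 1: the best cutoff.* Define
$$\xi_1(x)=\nu-\gamma J(\theta,x),\qquad\xi_0(x)=1-\gamma J(0,x).$$
These will be the exponents of the numbers of informative and uninformative predictors that pass the cutoff $x$. By Lemma 3(ii),

$$\alpha\xi_1(x_\alpha)-(\alpha-1)\xi_0(x_\alpha)=1-\alpha(1-\nu)+\gamma\Psi(\alpha)\ge\kappa. \tag{13}$$

If $\xi_1(x_1)\ge\xi_0(x_1)$, choose $\alpha=1$. Otherwise, if $\xi_1(x_2)\le\xi_0(x_2)$, choose $\alpha=2$. In the remaining case, continuity gives an $\alpha$ with $\xi_1(x_\alpha)=\xi_0(x_\alpha)$, and we choose it.

Let $x^*=x_\alpha$, and evaluate $\xi_0$ and $\xi_1$ at $x^*$ from now on. In each of the three cases, (13) becomes

$$2\xi_1-\max(\xi_0,\xi_1)\ge\kappa. \tag{14}$$

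In particular, $\xi_1\ge\kappa$.

*Step 2: the candidates.* The unit cubes centered at the lattice points used in the scan lie in a ball of radius $(L+1/2)\sqrt m$. This ball has volume at most $\{2\pi e(L+1/2)^2\}^{m/2}$. There are thus at most $e^{CT}=N^{O(1)}$ candidates. The lattice points can be listed coordinate by coordinate, which proves the claim about cost.

Let $V$ be the span of $\dot F_A$. Multiply an orthonormal basis of $V$ by $(L-1)\sqrt m$, round to the lattice, and demean. Each vector moves by at most $\sqrt m/2$. The resulting space $W$ belongs to the scan and satisfies $\|P_W-P_V\|_2\le C/L$, where $C$ depends only on $r$.

Given a small $\eta>0$, take $L$ large enough that $\|P_W-P_V\|_2\le\eta$ and some grid point $x$ is within $\eta$ of $x^*$. Put $S^*=S(W,x)$.

*Step 3: the set $S^*$ is good.* Condition on $F$. W.p.a.1 the eigenvalues of $\dot F_A'\dot F_A/m$ lie in $[1-\eta,1+\eta]$. The events $\{i\in S^*\}$ are conditionally independent, and their probabilities are

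- at most $p_m(0,x^*-2\eta)$ if $i\notin\mathcal I$;
- at most $p_m((1+\eta)\theta,x^*-2\eta)$ if $i\in\mathcal I$;
- at least $p_m((1-\eta)^2\theta,x^*+2\eta)$ if $\theta_i\ge(1-\eta)\theta$.

Also, $m/\log N\to\gamma(L-1)/(L+1)$. Let $\Omega=\sum_{i\in S^*}\lambda_i\lambda_i'$, and recall that the loadings are bounded. Choose $\eta$ small and then $L$ large. Lemma 3(i) and Assumption 5 give, for large $N$,

$$E|S^*|\le N^{\max(\xi_0,\xi_1)+\varepsilon'},\qquad\mathrm{eig}_r(E\Omega)\ge N^{\xi_1-\varepsilon'},$$

$$E\|\Omega-E\Omega\|^2\le CE|S^*\cap\mathcal I|\le CN^{\xi_1+\varepsilon'}.$$

Since $\xi_1>3\varepsilon'$, the fluctuation of $\Omega$ is $o_p(N^{\xi_1-\varepsilon'})$. Markov's inequality for $|S^*|$ and (14) now give, w.p.a.1,

$$\mathrm{eig}_r(\Omega)/\sqrt{|S^*|}\ge N^{\kappa/2-2\varepsilon'}. \tag{15}$$

*Step 4: the selected set is nearly as good.* Condition on $F$ and on the data in $A$, so that all candidates are fixed. The vectors $Z_i=Q'X_{H,i}$ are independent $N(\widetilde F\lambda_i,\sigma_i^2I)$, and $\max_i\|\widetilde F\lambda_i\|\le C\sqrt T$ w.p.a.1.

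For $K=K_S$, the remainder in (8) is
$$\Delta_S=\sum_{i\in S}(Z_iZ_i'-EZ_iZ_i').$$
Each entry is a sum of independent centered variables with sub-exponential norm at most $C\sqrt T$. By Bernstein's inequality, for $z\ge1$ it exceeds $Cz\sqrt{T|S|}$ in absolute value with probability at most $2e^{-z}$.

Take $z$ to be a large multiple of $T$. A union bound over entries and candidates gives, w.p.a.1,

$$\|\Delta_S\|\le CT^{5/2}\sqrt{|S|}\quad\text{for all candidates }S. \tag{16}$$

Let $\ell_S=\mathrm{eig}_r(\widetilde F\Lambda'K_S\Lambda\widetilde F')$. By Weyl's inequality, the criterion (4) is within $CT^{5/2}$ of $\ell_S/\sqrt{|S|}$ for every candidate. Moreover, $\ell_{S^*}\ge(n/2)\,\mathrm{eig}_r(\Omega)$ w.p.a.1. By (15) and $T=O(\log N)$, the maximizer $\widehat S$ satisfies, w.p.a.1,

$$\frac{\ell_{\widehat S}}{\sqrt{|\widehat S|}}\ge\frac{\ell_{S^*}}{\sqrt{|S^*|}}-CT^{5/2}\ge N^{\kappa/2-2\varepsilon'}.$$

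Finally, (7) and (16) give, w.p.a.1,
$$d(\widehat F_k,\dot F_{H_k})\le CT^{5/2}N^{-\kappa/2+2\varepsilon'}\le N^{-\kappa/2+\varepsilon}.$$
Lemma 2 completes the proof. ∎

### A.5 Proofs of the Corollaries

*Corollary 1.* Part 1 combines Propositions 2 and 3.

For part 2, the ratio defining $\gamma^*$ is negative for $\alpha<1/(1-\nu)$ and positive at $\alpha=2$, so its maximum exists. If $\gamma>\gamma^*$, then $\kappa>0$ and Proposition 3 applies. If $\gamma<\gamma^*$, then $\kappa<0$. In that case $\mathcal N\to0$, and Proposition 2 rules out consistency.

For part 3, $\kappa=\nu$ holds exactly when $\gamma\Psi(\alpha)/(\alpha-1)\ge1-\nu$ for all $\alpha\in(1,2]$. By Jensen's inequality, $\Psi(\alpha)/(\alpha-1)$ is at least the Kullback–Leibler divergence of $N(\sqrt\theta,1)$ from $N(0,v_\alpha)$. That divergence is at least $\frac12\log(1+\theta)$. The formula for $\Psi$ shows that $\Psi(\alpha)/(\alpha-1)$ tends to this value as $\alpha\downarrow1$. ∎

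*Corollary 2.* As in Lemma 2, there is w.p.a.1 an invertible $D$ with
$$(\mathbf 1,\widehat F)D^{-1}=G+O_p\big(\sqrt T\,\mathrm{Err}(\widehat F)\big).$$
Fitted values do not depend on $D$. Over $t\le\pi T$, the Gram matrix of $G$ divided by $T$ converges to $\pi I_{r+1}$. The coefficients on $G$ and on $(\mathbf 1,\widehat F)D^{-1}$ are therefore $O_p(1)$ and differ by $O_p(\mathrm{Err}(\widehat F))$. The two vectors of forecasts then differ by $O_p(\sqrt T\,\mathrm{Err}(\widehat F))$ in norm. ∎

### A.6 Proof of Proposition 4

The bound for the PCA is Lemma 1 with $K=I_N$ and $H$ the whole sample.

For the sPCA, let $w=Q'y/\|Q'y\|$ and $U_i=Q'X_i/\|Q'X_i\|$, where $y$ stacks the targets and $X_i$ is column $i$ of $X$. In these coordinates the sPCA matrix is proportional to
$$M=\sum_i(w'U_i)^2U_iU_i'.$$

Given $y$, the $U_i$ with $i\notin\mathcal I$ are independent and uniform on the unit sphere of $\mathbb R^{T-1}$. For these $i$,

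$$E\{(w'U_i)^2U_iU_i'\}=\frac{I+2ww'}{T^2-1},\qquad E(w'U_i)^4=\frac3{T^2-1}.$$

Each term with $i\in\mathcal I$ has norm at most one. Hence

$$\Big\|M-\frac{N-|\mathcal I|}{T^2-1}(I+2ww')\Big\|=O_p\big(N^\nu+\sqrt N/T\big)=o_p(N/T^2).$$

By (7) with $r=1$, the leading unit eigenvector of $M$ is $\pm w+o_p(1)$. The squared distance of $Qw$ from the span of $\dot F$ converges in probability to $1-R_y^2$. The first sPCA factor alone therefore contributes $1-R_y^2+o_p(1)$ to $\mathrm{Err}(\widehat F^{\rm sPCA})^2$. ∎
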